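\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\ve}{\varepsilon}
\newcommand{\gJ}{\nabla J}
\newcommand{\Lq}{\textup{(L$_q$)}}

\begin{document}

\title{Stochastic Gradient Descent with Biased Noise of Unbounded Variance:\\
Exact Conditions and Optimal Almost Sure Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karandikar and Vidyasagar gave sufficient conditions for the almost sure
convergence of Stochastic Gradient Descent (SGD) when the stochastic gradient
has bias of size $\mu_t$ and noise of size $M_t$. Under the Polyak--\L ojasiewicz
(PL) condition, with $\mu_t=O(t^{-\gamma})$ and $M_t=O(t^{\delta})$, they
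obtained every rate exponent below $\min\{1-2\delta,\gamma\}$.
We give necessary and sufficient conditions, both for convergence and for
convergence at a prescribed rate. The sequences $\mu_t,M_t$ are arbitrary,
the variance may be infinite, and all \L ojasiewicz exponents in $[1/2,1)$ are
covered. For PL functions and arbitrary $\mu_t\ge0$, $M_t\ge1$, we also
determine, up to a constant factor, the best almost sure rate that any
algorithm can guarantee. A clipped form of SGD attains it.
For the power laws above and finite variance, this rate is
$t^{2\delta-1}\log\log t+t^{-2\gamma}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $J:\R^d\to\R$ be a smooth, possibly nonconvex function with infimum zero,
whose gradient can be measured only with error.
\textbf{Stochastic Gradient Descent (SGD)} attempts to minimize $J$ by the recursion
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\al_t h_{t+1},\qquad
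h_{t+1}=\gJ(\theta_t)+x_t+\zeta_{t+1}.
\end{equation}
Here $\al_t$ is the step size, the bias $x_t$ is determined by the past, and the
noise $\zeta_{t+1}$ has conditional mean zero. Write $E_t$ for conditional
expectation given the past. Karandikar and Vidyasagar \cite{KV} assume that
\[
\|x_t\|\le\mu_t[1+\|\gJ(\theta_t)\|],\qquad
E_t\|\zeta_{t+1}\|^2\le M_t^2[1+J(\theta_t)].
\]
Since $M_t$ may grow, this model covers gradients estimated from noisy function values.

Their main result \cite[Section 6]{KV} has two parts. If $J$ has a weak
Kurdyka--\L ojasiewicz property called (KL$'$), then $J(\theta_t)\to0$ almost
surely, provided that
\begin{equation}\label{eq:KV1}
\sum\al_t=\infty,\quad \sum\al_t^2<\infty,\quad
\sum\al_t\mu_t<\infty,\quad \sum\al_t^2M_t^2<\infty .
\end{equation}
If $J$ has the PL property, $\mu_t=O(t^{-\gamma})$, $M_t=O(t^\delta)$, and $\al_t$ is of
order $t^{-(1-\phi)}$, then
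\begin{equation}\label{eq:KV2}
J(\theta_t)=o(t^{-\lambda})\quad\text{for }
0<\lambda<\min\{1-2(\phi+\delta),\ \gamma-\phi\}.
\end{equation}
We show that neither part is sharp, and replace both by exact criteria.
We then ask how well any algorithm can do with the same measurements, and
answer that question for PL functions.

Section \ref{sec:contrib} lists the results. Sections \ref{sec:classical} and
\ref{sec:recent} describe earlier work and fix the assumptions.
Section \ref{sec:lemmas} contains two general lemmas, from which the criteria
for SGD are derived in Section \ref{sec:sgd}. Section \ref{sec:opt} treats
arbitrary algorithms, and Section \ref{sec:conc} records what remains open.

\section{Contributions of the Paper}\label{sec:contrib}

We assume only a conditional moment of order $p\in(1,2]$ for the noise; the
model of \cite{KV} is the case $p=2$. Cut the iterations into windows over which
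the step sizes add up to about one, and let $B_k$ be the sum of $\al_t\mu_t$ over
the $k$-th window.
\begin{enumerate}
\item SGD converges on all (KL$'$) problems if and only if
$\sum(\al_tM_t)^p<\infty$ and $\sum B_k^2<\infty$. Under a \L ojasiewicz
inequality $\|\gJ\|^2\ge K\min\{1,J\}^q$ with $1\le q<2$, the second condition
becomes $B_k\to0$ (Theorem \ref{thm:conv}).
\item For each such $q$ we give a necessary and sufficient condition for
$J(\theta_t)=O(r_t)$ (Theorem \ref{thm:rate}). Its bias part says that the sum
of $B_k^2$ over the next $r_t^{1-q}$ windows is $O(r_t)$. Necessity is proved by
building a smooth staircase in the plane, adapted to the given bias sequence.
\item For power laws, the best exponent available to SGD is exactly
\[
\min\Big\{\frac{2(1-1/p-\delta)}{2q-1},\ \frac{2\gamma}{q}\Big\}.
\]
In particular, $\gamma-\phi$ in \eqref{eq:KV2} can be replaced by $2\gamma$
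(Corollary \ref{cor:power}).
\item For PL functions and arbitrary $\mu_t\ge0$, $M_t\ge1$, a scalar
recursion produces a sequence $\ve_t$. If $\ve_t\to0$, clipped SGD achieves
$J(\theta_t)=O(\ve_t^2)$, and no algorithm guarantees $o(\ve_t^2)$.
Otherwise no algorithm guarantees convergence (Theorem \ref{thm:opt}).
\item For gradients built from $\nu+1$ function values, the almost sure exponent
$\nu/(\nu+2)$ of \cite{KV} becomes $\nu/(\nu+1)$ (Corollary \ref{cor:opt}).
\end{enumerate}

\section{Classical Results on Noise Conditions}\label{sec:classical}

Stochastic approximation begins with \cite{RM}, and biased measurements with
growing variance already appear in \cite{KW}. The proofs in \cite{KV} apply the
almost supermartingale theorem of \cite{RS} one step at a time. We use only its
deterministic case: if nonnegative sequences satisfy
$y_{i+1}\le(1+f_i)y_i+g_i-w_i$ with $\sum(f_i+g_i)<\infty$, then $y_i$ converges and
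$\sum w_i<\infty$.

The idea of summing errors over time windows comes from the ODE method \cite{KC}.
For stable root-finding problems, conditions on an individual noise sequence
that are necessary and sufficient for convergence are given in \cite{WCK}, and
for a prescribed rate in \cite{CWK}. These are the classical counterparts of
our criteria in the PL case. The conditions on sums of $B_k^2$ that we find for
(KL$'$) and for $q>1$ are of a different form, because the restoring force can
be very weak. Window estimates were combined with \L ojasiewicz inequalities in
\cite{Tadic}, and the effect of a persistent bias is studied in \cite{TD}.

\section{Setting and Review of Recent Results}\label{sec:recent}

\subsection{Preliminaries}

The norm is Euclidean, $s_+=\max\{s,0\}$, and $C$ denotes a constant that may
change from line to line. For a random sequence, $O(\cdot)$ holds almost surely,
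with a constant that may depend on the sample path. We always assume:
\begin{enumerate}
\item[(S1)] $J$ is $C^1$ and $\gJ$ is $L$-Lipschitz for some $L>0$.
\item[(S2)] $\inf J=0$. The infimum need not be attained.
\end{enumerate}
Two standard consequences (see \cite[Section 4.1]{KV}) are $\|\gJ\|^2\le2LJ$ and
\begin{equation}\label{eq:smooth}
J(\theta+w)\le J(\theta)+\langle\gJ(\theta),w\rangle+\tfrac L2\|w\|^2
\le2J(\theta)+L\|w\|^2 .
\end{equation}
Thus every upper bound on $J(\theta_t)$ below also applies to $\|\gJ(\theta_t)\|^2$.

\subsection{Classes of Functions}

Each of the following inequalities is required on all of $\R^d$.
\begin{enumerate}
\item[(PL)] $\|\gJ\|^2\ge KJ$, with $K>0$.
\item[\Lq] $\|\gJ\|^2\ge K\min\{1,J\}^q$, with $K>0$. Here $q\in[1,2)$ is twice
the usual \L ojasiewicz exponent.
\item[(KL$'$)] $\|\gJ\|\ge\psi(J)$, where $\psi(0)=0$ and $\psi$ has a positive
infimum on each compact subset of $(0,\infty)$.
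\end{enumerate}
Each property implies the next.

\begin{example}\label{ex:Phi}
The scalar function $K\theta^2/4$ satisfies (PL) with constant $K$.
Next, given $q$, put $m=2/(2-q)$, so that $mq=2m-2$. Fix a convex function
$\Phi:\R\to\R$ that equals $s_+^m$ for $s\le1$, and is $C^2$ on $(0,\infty)$ with
$\Phi'$ and $\Phi''$ bounded. It satisfies (S1), (S2) and \Lq\ with $K=m^2$.
\end{example}

\subsection{Stochastic Gradients and Step Sizes}

Fix $p\in(1,2]$, put $p'=p/(p-1)$, and fix nonnegative deterministic sequences
$\mu_t,M_t$. The processes $\theta_t,x_t,\zeta_t$ in \eqref{eq:sgd} are adapted to
a filtration $\{\mathcal F_t\}$, and $E_t=E(\,\cdot\mid\mathcal F_t)$. We assume:
\begin{enumerate}
\item[(N1)] $\|x_t\|\le\mu_t[1+\|\gJ(\theta_t)\|]$.
\item[(N2)] $E_t\zeta_{t+1}=0$ and $E_t\|\zeta_{t+1}\|^p\le M_t^p[1+J(\theta_t)]^{p/2}$.
\end{enumerate}
Our upper bounds use these only for large $t$. A \textbf{problem} consists of a
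dimension $d$, a function satisfying (S1) and (S2), an initial point, and a
stochastic gradient satisfying (N1) and (N2).

The step sizes are deterministic, need not be monotone, and satisfy
\begin{equation}\label{eq:steps}
\al_t\ge0,\qquad\al_t\to0,\qquad\sum\al_t=\infty.
\end{equation}
Put $\tau_t=\sum_{s<t}\al_s$ and $t(s)=\min\{t:\tau_t\ge s\}$.
\textbf{Window} $k$ is the set of times $t(k)\le t<t(k+1)$, and
\[
B_k:=\sum_{t(k)\le t<t(k+1)}\al_t\mu_t .
\]

\subsection{Known Bounds on the Rate of Convergence}

For unbiased gradients of finite variance, almost sure exponents approaching $1$
for strongly convex functions are obtained in \cite{LY}, and exponents
approaching $1/(2q-1)$ under gradient domination in \cite{WKAD}. Polynomially
varying variance, still without bias, is treated in \cite{Weg}. The relation
between noise moments and the step sizes that give convergence is studied in \cite{NNNM}.

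For biased gradients, \cite{Louzi} gives sufficient conditions and rates under
local \L ojasiewicz conditions. The recent paper \cite{SWSI} weakens the
hypotheses of \cite{KV} to local ones, a direction that we do not pursue; its
almost sure exponent is that of \eqref{eq:KV2} with $\delta=0$. It is known that
the bias enters bounds \emph{in expectation} through its square \cite{AS}.
The exponent $\nu/(\nu+1)$ for methods using function values is likewise known
in expectation \cite{PT,ACPT}, and \cite{HPGS} proves lower bounds in
expectation for biased oracles.

For unbiased light-tailed noise of constant size, the time-uniform rate
$\log\log t/t$ is proved in \cite{CFW,PRS}, with a matching lower bound in
\cite{CFW}. Such lower bounds go back to sequential testing \cite{Farrell}.
Clipping is a standard remedy for heavy tails \cite{Zhang,Sadiev}.
We are not aware of earlier exact criteria for the model (N1), (N2), or of an
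optimal almost sure rate for general $\mu_t$ and $M_t$.

\section{Two Lemmas on Time Windows}\label{sec:lemmas}

The first lemma gives a descent inequality along each sample path. It follows
the method of \cite{Tadic} and \cite[Lemmas 3.2--3.4]{QMM}, extended to a relative
bias and to noise that grows with $J$ and has only $p$ moments.

Fix $\eta\in(0,1/10]$, and let $\Delta\le1/2$ be the reciprocal of an integer,
with $L\Delta<\eta$. Put $t_i=t(i\Delta)$ and
\begin{gather*}
y_i=J(\theta_{t_i}),\qquad G_i=\|\gJ(\theta_{t_i})\|,\qquad
\beta_i=\sum_{t_i\le t<t_{i+1}}\al_t\mu_t,\\
D_i=\max_{t_i\le n\le t_{i+1}}\|\theta_n-\theta_{t_i}\|,\qquad
Z_i=\max_{t_i\le n\le t_{i+1}}\Big\|\sum_{t_i\le t<n}\al_t\zeta_{t+1}\Big\|.
\end{gather*}
Each $B_k$ is the sum of $1/\Delta$ consecutive $\beta_i$, so the squares of these
$\beta_i$ add up to at most $B_k^2$.

\begin{lemma}\label{lem:window}
Suppose that $B_k\to0$, and that $\sum(\al_tM_t)^pr_t^{-p/2}<\infty$ for a positive
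nonincreasing deterministic sequence $r_t$. Then, for all large $i$,
\begin{gather}
D_i\le2(G_i+\beta_i+Z_i),\qquad
\max_{t_i\le n\le t_{i+1}}J(\theta_n)\le C_0(y_i+\beta_i^2+Z_i^2),\label{eq:inside}\\
y_{i+1}\le y_i-(1-8\eta)\Delta G_i^2+C(\beta_i^2+Z_i^2),\label{eq:descent}
\end{gather}
with deterministic constants. Moreover, almost surely,
\begin{equation}\label{eq:Z}
\sum_i\frac{Z_i^2}{(1+y_i)\,r_{t_i}}<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $A_i=\tau_{t_{i+1}}-\tau_{t_i}$. Then $A_i\to\Delta$ and $\beta_i\to0$.
Dropping the index, we have for large $i$
\[
A\le1,\quad L(A+\beta)\le\eta,\quad\beta\le\eta A,\quad(1-7\eta)A\ge(1-8\eta)\Delta.
\]
Write $\theta_n-\theta_{t_i}=-(\tau_n-\tau_{t_i})\gJ(\theta_{t_i})+e_n$, and let $\bar e$ be
the maximum of $\|e_n\|$ over $t_i\le n\le t_{i+1}$. Then $D\le AG+\bar e$.
By (S1) and (N1),
\[
\bar e\le LAD+\beta(1+G+LD)+Z\le\eta(AG+\bar e)+\eta AG+\beta+Z .
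\]
Hence $\bar e\le4\eta AG+2(\beta+Z)$. Together with \eqref{eq:smooth} and
$G^2\le2Ly_i$, this gives \eqref{eq:inside}. Also by \eqref{eq:smooth},
\[
y_{i+1}\le y_i-AG^2+G\bar e+LA^2G^2+L\bar e^2 .
\]
The last three terms are at most $5\eta AG^2+(\beta+Z)^2/(\eta A)$, $\eta AG^2$, and
$\eta AG^2+8L(\beta+Z)^2$, respectively. This proves \eqref{eq:descent}.

Define $W_i$ in the same way as $Z_i/\sqrt{1+y_i}$, but with $\zeta_{t+1}$
multiplied by the indicator of the $\mathcal F_t$-measurable event
$\{J(\theta_t)\le2C_0(1+y_i)\}$. For real martingale differences $X_j$, the
Burkholder--Davis--Gundy inequality and $p\le2$ give
$E\max_n|\sum_{j\le n}X_j|^p\le C\sum_jE|X_j|^p$. Applying this to each
coordinate and using (N2), we get
\[
EW_i^p\le C\sum_{t_i\le t<t_{i+1}}(\al_tM_t)^p .
\]
Since $r_t$ is nonincreasing, $\sum_i(W_i^2/r_{t_i})^{p/2}$ has finite mean.
Thus $\sum_iW_i^2/r_{t_i}<\infty$ almost surely, and $W_i\le1$ for large $i$.

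Fix such an $i$. The proof of \eqref{eq:inside} applies equally to an initial
segment $[t_i,n]$. So if the indicators equal one at times $t_i,\dots,n-1$, then
$J(\theta_n)\le C_0[y_i+1+(1+y_i)]$, and the indicator at time $n$ equals one too.
By induction $W_i=Z_i/\sqrt{1+y_i}$, which proves \eqref{eq:Z}.
\end{proof}

The second lemma collects the obstructions that already appear for quadratics.

\begin{lemma}\label{lem:quad}
Let $d=1$, $J(\theta)=K\theta^2/4$, and let $r_t$ be positive and nonincreasing.
\begin{enumerate}
\item If $\sum(\al_tM_t)^pr_t^{-p/2}=\infty$, there is an unbiased stochastic gradient
satisfying (N2) for which $\limsup J(\theta_t)/r_t=\infty$ almost surely.
\item If $h_{t+1}=J'(\theta_t)-\mu_t$, then
$B_k^2\le C\max_{t(k)\le t\le t(k+1)}J(\theta_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose positive $\ell_t\to\infty$ so slowly that
$\sum(\al_tM_t)^p(\ell_t\sqrt{r_t})^{-p}=\infty$. Put
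$a_t=\max\{\al_tM_t,\ell_t\sqrt{r_t}\}$ and $\pi_t=(\al_tM_t/a_t)^p$, so that $\sum\pi_t=\infty$.
Let the $\zeta_{t+1}$ be independent, equal to $\pm a_t/\al_t$ with probability
$\pi_t/2$ each, and zero otherwise. Then (N2) holds. By the Borel--Cantelli lemma,
$\zeta_{t+1}\ne0$ infinitely often. At all such large times,
$|\theta_t|+|\theta_{t+1}|\ge\ell_t\sqrt{r_t}$. This gives Item 1.
For Item 2, sum the identity $\al_t\mu_t=\theta_{t+1}-\theta_t+K\al_t\theta_t/2$ over window $k$.
\end{proof}

\section{Exact Conditions for Stochastic Gradient Descent}\label{sec:sgd}

The counterexamples in this section use two devices. First, the \textbf{riser} of
size $b>0$ placed at $V$ is the function
\[
g(v)=\frac b4\sin^2\frac{4\pi(v-V)}{b}\ \text{ on }[V,V+b/4],\qquad g(v)=0\ \text{ elsewhere}.
\]
It is $C^1$, with $0\le g\le b/4$, $|g'|\le\pi$ and $\int g=b^2/32$.
Second, if $\gJ$ is bounded, then $\theta\mapsto\theta-\al\gJ(\theta)$ is onto, by
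Brouwer's theorem. Using exact gradients at first and choosing $\theta_0$ suitably,
we may therefore start such an example from any point at any late time.

\begin{theorem}\label{thm:conv}
Let the step sizes satisfy \eqref{eq:steps}.
\begin{enumerate}
\item $J(\theta_t)\to0$ almost surely for every problem satisfying (KL$'$) if and only if
\begin{equation}\label{eq:c1}
\sum_t(\al_tM_t)^p<\infty\quad\text{and}\quad\sum_kB_k^2<\infty .
\end{equation}
Even without (KL$'$), these conditions imply that, almost surely, $J(\theta_t)$
has a finite limit and $\gJ(\theta_t)\to0$.
\item Let $q\in[1,2)$. Then $J(\theta_t)\to0$ almost surely for every problem
satisfying \Lq\ if and only if $\sum_t(\al_tM_t)^p<\infty$ and $B_k\to0$.
\end{enumerate}
\end{theorem}

\textbf{Remark:} Conditions \eqref{eq:KV1} require $\sum B_k<\infty$.
For example, let $M_t$ be bounded, $\al_t=1/t$ and $\mu_t=(\log t)^{-b}$, so that
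$B_k=\Theta(k^{-b})$. Then \eqref{eq:KV1} needs $b>1$. The exact range is $b>1/2$
for (KL$'$) and $b>0$ for \Lq. Note also that \eqref{eq:c1} allows $\mu_t$ to be unbounded.

\begin{proof}
\emph{Sufficiency.} Apply Lemma \ref{lem:window} with $r_t=1$. Almost surely there
is a summable sequence $f_i\ge0$ such that, for some $c>0$ and all large $i$,
\begin{equation}\label{eq:rec}
y_{i+1}\le y_i-cG_i^2+C\beta_i^2+f_i(1+y_i).
\end{equation}
Under \eqref{eq:c1} we have $\sum\beta_i^2<\infty$, so $y_i$ converges and
$\sum G_i^2<\infty$. Then $Z_i\to0$ by \eqref{eq:Z}, and $D_i\to0$ by \eqref{eq:inside}.
Hence $\gJ(\theta_t)\to0$ and $J(\theta_t)\to\lim y_i$. Under (KL$'$) a positive limit
would contradict $G_i\to0$.

For Item 2, fix $b\in(0,1)$. For large $i$ we have $C\beta_i^2\le\min\{b,cKb^q/2\}$.
Then \eqref{eq:rec} gives
\[
y_{i+1}\le2b+2f_i\ \text{ if }y_i\le b,\qquad
y_{i+1}\le y_i-\tfrac12cKb^q+f_i(1+y_i)\ \text{ if }y_i>b .
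\]
Thus $w_i=(y_i-2b)_+$ satisfies $w_{i+1}\le w_i+f_i(3+w_i)$, and converges.
If its limit were positive, the second case would apply for all large $i$, forcing
$y_i\to-\infty$. So $\limsup y_i\le2b$. As $b$ is arbitrary, $y_i\to0$, and
\eqref{eq:inside} and \eqref{eq:Z} give $J(\theta_t)\to0$.

\emph{Necessity.} By Lemma \ref{lem:quad} with $r_t=1$, both items require
$\sum(\al_tM_t)^p<\infty$ and $B_k\to0$. It remains to find a (KL$'$) problem on
which SGD fails when $B_k\to0$ and $\sum B_k^2=\infty$.

List the windows with $B_k>0$ as $k_1<k_2<\cdots$, starting so late that
$b_n:=B_{k_n}\le1$ and $\al_t\le1/5$ for $t\ge t(k_1)$. The step sizes in each of
these windows add up to at most $6/5$. Put
\[
b_0=1,\quad V_1=1,\quad V_{n+1}=V_n+b_n/2,\quad
d_n=\tfrac1{16}\min\{b_{n-1},b_n\},\quad e_n=d_n/(k_n+2).
\]
Then $V_n\to\infty$. Let $g_n$ be the riser of size $b_n$ at $V_n$. Choose a
$1$-Lipschitz function $w:[0,\infty)\to[0,1]$ that vanishes only at $0$, with $w\le e_n$ on
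$[V_n-d_n,\infty)$ for every $n$. This is possible because only finitely many
constraints apply on any bounded interval. Let $J$ be the even function with
$J(0)=0$ and $J'=w+\sum g_n$ on $[0,\infty)$. Its derivative is bounded,
$5$-Lipschitz, and positive on $(0,\infty)$. Also $J(\theta)\to\infty$ as
$\theta\to\infty$, since $\sum b_n^2=\infty$. By compactness of the level sets, (KL$'$) holds.

Take $\theta_{t(k_1)}=V_1$ and thereafter $h_{t+1}=J'(\theta_t)-\mu_t$. Each update is
a nondecreasing function of $\theta_t$. We claim that, for every $n$, there is a time
$s\in[t(k_1),t(k_n)]$ with $\theta_s\ge V_n$. Assume this for $n$. On $[V_n-d_n,V_n]$
all risers vanish, so $J'\le e_n$ there. By monotonicity and induction on $t$,
\[
\theta_t\ge V_n-e_n(\tau_t-\tau_s)\ge V_n-d_n,\qquad s\le t\le t(k_n+1).
\]
Suppose that $\theta_t<V_{n+1}$ for all $t\in[t(k_n),t(k_n+1)]$. Then
$J'(\theta_t)\le b_n/4+b_n/32$ at these times, and
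\[
\theta_{t(k_n+1)}\ge V_n-\tfrac1{16}b_n+b_n-\tfrac65\cdot\tfrac9{32}b_n>V_{n+1},
\]
a contradiction. So the claim holds for $n+1$. It follows that $\limsup J(\theta_t)=\infty$.
\end{proof}

We turn to rates. In the worst case under \Lq, exact gradient descent lowers $J$ by
only a multiple of $\al_tJ^q$ per step. We consider target rates that decrease no faster.

\begin{definition}
A positive nonincreasing sequence $r_t\to0$ is a \textbf{$q$-rate} if
$r_t-r_{t+1}\le C\al_tr_t^q$ for all large $t$. Let $\kappa(r)$ be the infimum of those
$\kappa>0$ for which $r_t-r_{t+1}\le\kappa\al_tr_t$ for all large $t$. Put
\[
R_k=r_{t(k)},\qquad N_k=\lceil R_k^{1-q}\rceil .
\]
\end{definition}

\begin{theorem}\label{thm:rate}
Let the step sizes satisfy \eqref{eq:steps}, let $q\in[1,2)$, and let $r_t$ be a
$q$-rate. The following statements are equivalent.
\begin{enumerate}
\item $J(\theta_t)=O(r_t)$ almost surely for every problem satisfying \Lq\ with $K>\kappa(r)$.
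\item The same holds for all such problems in dimension $d\le2$.
\item The noise and bias levels satisfy
\begin{equation}\label{eq:c2}
\sum_t\frac{(\al_tM_t)^p}{r_t^{p/2}}<\infty
\quad\text{and}\quad
\sum_{j=k}^{k+N_k-1}B_j^2=O(R_k).
\end{equation}
\end{enumerate}
\end{theorem}

\textbf{Remark:} If $q>1$, then $\kappa(r)=0$ and $K$ is unrestricted. If $q=1$,
the bias condition reads $B_k^2=O(R_k)$. In that case the counterexamples are
quadratic, so the criterion is also exact for the class (PL).

\begin{proof}
Item 1 plainly implies Item 2.

\emph{Item 3 implies Item 1.} Conditions \eqref{eq:c2} give $B_k^2=O(R_k)$ and
$\sum(\al_tM_t)^p<\infty$. Hence $J(\theta_t)\to0$ by Theorem \ref{thm:conv}.
Apply Lemma \ref{lem:window} with $\eta,\Delta$ so small that
$K':=(1-8\eta)K>\kappa(r)$ and $K\Delta<1$. Almost surely,
$\sum Z_i^2/r_{t_i}<\infty$ and, for large $i$,
\begin{equation}\label{eq:recq}
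y_{i+1}\le y_i-K'\Delta y_i^q+C(\beta_i^2+Z_i^2).
\end{equation}
The definition of $\kappa(r)$ gives $\limsup r_{t_i}/r_{t_{i+1}}\le e^{\kappa(r)\Delta}$.
So $r_t$ varies by a bounded factor over a window, and
$\beta_i^2+Z_i^2=O(r_{t_i})$. By \eqref{eq:inside} it suffices to show that $y_i=O(r_{t_i})$.

If $q=1$, divide \eqref{eq:recq} by $r_{t_{i+1}}$. Since
$(1-K'\Delta)e^{\kappa(r)\Delta}<1$, the sequence $y_i/r_{t_i}$ is bounded.

Let $q>1$. By the mean value theorem, $r_{t+1}^{1-q}-r_t^{1-q}\le C\al_t$ for large $t$.
Summing gives $R_k\le CR_{k+N_k}$. Starting from a large $k_0$, define
\[
k_{n+1}=k_n+N_{k_n},\qquad\bar R_n=R_{k_n},\qquad Y_n=y_{k_n/\Delta}.
\]
The error terms $C(\beta_i^2+Z_i^2)$ with $k_n\le i\Delta<k_{n+1}$ add up to at most
$C_1\bar R_n$, where $C_1$ is random but independent of $n$. For these $i$,
\eqref{eq:recq} therefore gives
\begin{equation}\label{eq:sand}
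Y_{n+1}-C_1\bar R_n\le y_i\le Y_n+C_1\bar R_n .
\end{equation}
Sum \eqref{eq:recq} over these $i$ and use the left inequality to get
\[
K'N_{k_n}(Y_{n+1}-C_1\bar R_n)_+^q\le Y_n+C_1\bar R_n .
\]
Now $N_{k_n}\ge\bar R_n^{1-q}$ and $\bar R_n\le C\bar R_{n+1}$. So $X_n=Y_n/\bar R_n$ satisfies
$X_{n+1}\le C_2(1+X_n^{1/q})$, and is bounded because $q>1$. The right inequality
in \eqref{eq:sand} yields $y_i=O(r_{t_i})$.

\emph{Item 2 implies Item 3.} Lemma \ref{lem:quad} shows that the noise condition
holds and that $B_k^2=O(R_k)$. This settles $q=1$. Let $q>1$, so that $m>2$ in
Example \ref{ex:Phi}, and suppose that the bias condition fails. We construct a
noiseless problem in $\R^2$ with $\limsup J(\theta_t)/r_t=\infty$. The bias will push
the second coordinate up one riser per window. A gentle slope in the first
coordinate ensures \Lq\ but takes back only part of the gain.

\emph{Step 1: Choice of windows.} Put $c_0=1/(128m^2)$. We choose finite intervals
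of integers $I_1<I_2<\cdots$ and numbers $\rho_n=s_n^m$, with $0<s_1\le1$ and
$0<s_{n+1}\le s_n/8$, such that
\begin{equation}\label{eq:In}
|I_n|\le c_0\rho_n^{1-q},\quad\max_{k\in I_n}B_k^2\le\rho_n\le\sum_{k\in I_n}B_k^2\le2\rho_n,
\quad\rho_n\ge nR_{\min I_n}.
\end{equation}
To choose $I_n$, fix $\Lambda\ge\max\{n,\sup_jB_j^2/R_j\}$ and put $\rho=\Lambda R_k$.
Then $B_j^2\le\rho$ for $j\ge k$. The integers in $[k,k+N_k)$ can be split into
intervals of at most $c_0\rho^{1-q}$ elements, whose number stays bounded as
$k\to\infty$. Since the bias condition fails, for arbitrarily large $k$ one of these
intervals has $\sum B_j^2\ge\rho$. Cut it off where the sum first reaches $\rho$.
Taking $k$ large gives all the stated properties. We also take $I_1$ so late that
$\al_t\le\min\{1/5,1/\sup\Phi''\}$ for $t\ge t(\min I_1)$.

\emph{Step 2: The function.} For each $k\in\bigcup I_n$ with $B_k>0$, take a riser of size
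$B_k$. Place these end to end on the $v$-axis, in order, starting from $V_1=0$.
Those of $I_n$ fill an interval $[V_n,V_{n+1}]$; call their sum $g_n$. Define
\[
H_n(v)=\frac1{\Phi'(s_n)}\int_{-\infty}^vg_n,\qquad a_n=H_n(\infty),\qquad U_n=\sum_{l<n}a_l .
\]
By \eqref{eq:In},
\begin{equation}\label{eq:H}
\frac{s_n}{32m}\le a_n\le\frac{s_n}{16m},\quad4a_{n+1}\le a_n,\quad
0\le H_n'\le s_n^{1-m/2},\quad|H_n''|\le2s_n^{1-m}.
\end{equation}
Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on
$[1,\infty)$ and $|\chi'|\le2$. Put
\[
\chi_n(u)=\chi\Big(\frac{u+U_n}{4a_n}\Big),\qquad
S(u,v)=u+\sum_n\chi_n(u)H_n(v),\qquad J=\Phi\circ S .
\]
The series converges uniformly, so $\Omega=\{S>0\}$ is open. It lies in the
half-plane $u>-U_\infty$, where the sum is locally finite and $S$ is $C^2$. The
intervals $(-U_n,-U_n+4a_n)$ are disjoint by \eqref{eq:H}, so
$1/2\le\partial_uS\le1$ in this half-plane.

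Call $n$ \emph{active} at $(u,v)$ if $u<-U_n+4a_n$ and, in addition, either $u>-U_n$ or
$V_n<v<V_{n+1}$. At most two indices are active at a point. If $n$ is not active,
the first and second derivatives of $\chi_nH_n$ vanish there. If $n$ is active,
all terms of index greater than $n$ vanish, and so
\begin{equation}\label{eq:active}
S(u,v)\le u+U_n+a_n<5a_n\le s_n .
\end{equation}
By \eqref{eq:H}, the three second derivatives of $\chi_nH_n$ are $O(s_n^{-1})$,
$O(s_n^{-m/2})$ and $O(s_n^{1-m})$, and hence all $O(s_n^{1-m})$. With
\eqref{eq:active}, this gives
\[
\|\nabla S\|\le CS^{1-m/2},\qquad\|\nabla^2S\|\le CS^{1-m}\qquad\text{on }\{0<S\le1\}.
\]
On $\{S>1\}$ no index is active. Therefore
$\nabla^2J=\Phi''(S)\nabla S\nabla S^\top+\Phi'(S)\nabla^2S$ is bounded on $\Omega$, and
$\|\gJ\|\le C\min\{1,S\}^{m/2}$ there.

Extended by zero outside $\Omega$, the field $\gJ$ is thus bounded and continuous.
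It is Lipschitz, as one sees by cutting a segment at its first and last points
outside $\Omega$. Integration gives $J\le C\,\mathrm{dist}(\cdot,\Omega^c)^2$, so this
field is the gradient of $J$ everywhere. Hence (S1) and (S2) hold.
Using \eqref{eq:active} again, we have on all of $\R^2$
\begin{equation}\label{eq:partials}
\tfrac12\Phi'(S)\le\partial_uJ\le\Phi'(S),\qquad0\le\partial_vJ\le\sum_ng_n(v).
\end{equation}
The first inequality gives \Lq\ with $K=m^2/4$.

\emph{Step 3: The trajectory.} Write $\theta_t=(u_t,v_t)$, and start from $(0,0)$ at time
$t(\min I_1)$. In a window $k$ that has a riser, say on $[V,V+B_k/4]$, apply a bias
in the second coordinate so that
\[
v_{t+1}=\min\{v_t-\al_t\partial_vJ(\theta_t)+\al_t\mu_t,\ V+B_k/4\}.
\]
Use no bias in other windows. Suppose that $v_t=V$ when window $k$ begins.
On the riser $0\le\partial_vJ\le\pi(v-V)$, so $v_t$ stays in $[V,V+B_k/4]$ and the
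bias has size at most $\mu_t$. Moreover $v_t$ reaches the right end by time $t(k+1)$.
Otherwise it would advance by at least $B_k-\frac65\cdot\frac14B_k>B_k/4$. It then stays at
that end until the next window with a riser, because $\partial_vJ=0$ there.
By induction, $v_t$ moves from $V_n$ to $V_{n+1}$ during the windows of $I_n$.

Before these windows, $v_t\le V_n$, and hence $S(\theta_t)\le u_t+U_n$.
By \eqref{eq:partials} and $\al_t\sup\Phi''\le1$, the inequality $u_t+U_n\ge0$ is
preserved. So $u_t\ge-U_n$ when $I_n$ begins. If $S(\theta_t)<s_n$ throughout the
windows of $I_n$, then during them $u_t$ decreases by at most
\[
2|I_n|\Phi'(s_n)\le2c_0m\,s_n^{m(1-q)+m-1}=\frac{s_n}{64m}\le\frac{a_n}2 .
\]
At their end we then have $S(\theta_t)\ge S(-U_n-a_n/2,V_{n+1})=a_n/2$.
In either case $S(\theta_t)\ge s_n/(64m)$ at some time $t\ge t(\min I_n)$.
At that time $J(\theta_t)\ge(64m)^{-m}\rho_n\ge(64m)^{-m}n\,r_t$, which contradicts Item 2.
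\end{proof}

\begin{corollary}\label{cor:power}
Let $\mu_t=O(t^{-\gamma})$ and $M_t=O(t^\delta)$, with $\gamma>0$ and $0\le\delta<1/p'$.
\begin{enumerate}
\item Let $\al_t$ be $O(t^{-(1-\phi)})$ and $\Omega(t^{-(1-\phi_0)})$, with $0<\phi_0\le\phi<1$.
Under \Lq, $J(\theta_t)=O(t^{-\lambda})$ whenever
\[
0<\lambda<2(1/p'-\delta-\phi),\qquad\lambda\le2\gamma/q,\qquad\lambda(q-1)\le\phi_0 .
\]
In particular, suitable step sizes attain every exponent below
\[
\lambda^*:=\min\Big\{\frac{2(1/p'-\delta)}{2q-1},\frac{2\gamma}q\Big\}.
\]
\item If $\mu_t=\Theta(t^{-\gamma})$ and $M_t=\Theta(t^\delta)$, then no step sizes satisfying
\eqref{eq:steps} guarantee an exponent above $\lambda^*$ for all \Lq\ problems.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $r_t=t^{-\lambda}$. The third inequality makes this a $q$-rate, and $\kappa(r)=0$.
The first gives the noise condition in \eqref{eq:c2}. The second gives the bias
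condition, because $B_j\le Ct(k)^{-\gamma}$ for $j\ge k$. Given $\lambda<\lambda^*$, take
$\phi_0=\phi$ slightly above $\lambda(q-1)$.

For Item 2, suppose that an exponent $\lambda>0$ is guaranteed, and put
$\omega=1/p'-\delta-\lambda/2$. Lemma \ref{lem:quad} gives
$\sum(\al_tt^{\delta+\lambda/2})^p<\infty$. By H\"older's inequality and $\tau_t\to\infty$,
we get $\omega\ge0$ and $\tau_t=O(t^\omega\log t)$. If $q>1$, run exact gradient descent on
$J=\Phi$ from $\theta=1$ at a late time. Then $J(\theta_t)^{1-q}=\theta_t^{2-m}$ increases by
$O(\al_t)$ per step, so $t^{\lambda(q-1)}=O(\tau_t)$. Thus $\lambda(q-1)\le\omega$ for every
$q\ge1$, which is the first bound in $\lambda^*$.

Finally, take $J=\Phi$ and $h_{t+1}=\Phi'(\theta_t)-\mu_t$. For large $t$, define
$w_t\in(0,1)$ by $\Phi'(w_t)=ct^{-\gamma}$, where $c>0$ is such that $ct^{-\gamma}\le\mu_t$.
The update is nondecreasing in $\theta_t$, so $\theta_t\ge w_t$ implies
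$\theta_{t+1}\ge w_t\ge w_{t+1}$. Starting from $w_t$ at a late time gives
$J(\theta_t)\ge w_t^m=\Omega(t^{-2\gamma/q})$.
\end{proof}

\section{The Optimal Rate over All Algorithms}\label{sec:opt}

In this section $J$ satisfies (PL) and $M_t\ge1$. An \textbf{algorithm} chooses a query
point $\theta_t$ and an output $\hat\theta_t$ as measurable functions of
$h_1,\dots,h_t$ and an independent random seed. It may know $K$, $p$ and the
sequences $\mu_t,M_t$. The response $h_{t+1}$ satisfies (N1) and (N2) at $\theta_t$.

Define deterministic sequences by $\sigma_0=0$ and
\begin{equation}\label{eq:sigma}
\ve_t=e^{-\sigma_t},\qquad
\sigma_{t+1}=\sigma_t+\frac{(\ve_t/M_t)^{p'}}{\log(3+\sigma_t)}\,\mathbf 1\{\mu_t\le\ve_t\}.
\end{equation}
Call the time $t$ \textbf{useful} if $\mu_t\le\ve_t$. The increments of $\sigma_t$ lie in
$[0,1]$. Comparing them with $M_t^{-p'}$ shows that $\ve_t\to0$ if and only if
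\begin{equation}\label{eq:info}
\sum_{t:\,\mu_t\le b}M_t^{-p'}=\infty\quad\text{for every }b>0 .
\end{equation}
For a gain $a>0$, \textbf{clipped SGD} is the recursion
$\theta_{t+1}=\theta_t-\al_t\hat h_{t+1}$. Here $\hat h_{t+1}$ is the projection of $h_{t+1}$
onto the ball of radius $\ell_t$ about the origin, and
\[
\al_t=a(\sigma_{t+1}-\sigma_t),\qquad\ell_t=(1+\|\theta_t\|)\Gamma_t,\qquad
\Gamma_t=\ve_t(M_t/\ve_t)^{p'} .
\]

\begin{theorem}\label{thm:opt}
Let $\mu_t\ge0$ and $M_t\ge1$ be arbitrary, and let $K>0$.
\begin{enumerate}
\item Suppose that \eqref{eq:info} holds and $aK>2$. On every problem satisfying (PL)
with constant $K$, clipped SGD converges almost surely to a minimizer, and
$J(\theta_t)=O(\ve_t^2)$.
\item Suppose that \eqref{eq:info} holds. For every algorithm there are
$\theta^*\in\R$ and a stochastic gradient for $J(\theta)=K(\theta-\theta^*)^2/4$, satisfying
(N1) and (N2), such that almost surely
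\[
\limsup_{t\to\infty}\frac{J(\hat\theta_t)}{\ve_t^2}\ge\frac1{2025K}.
\]
\item If \eqref{eq:info} fails, then for every algorithm there is such a quadratic
problem on which $J(\hat\theta_t)\not\to0$ with positive probability.
\end{enumerate}
\end{theorem}

\textbf{Remark:} The problem in Item 2 is fixed, and does not depend on a time
horizon. Oracles that reveal information only with small probability are a
familiar tool \cite{Arj,Zhang}. Here one such oracle is used for each digit of
$\theta^*$, and the bias hides the digits at times that are not useful.

\begin{proof}
\emph{Item 1.} We have $\tau_t=a\sigma_t$, so \eqref{eq:steps} holds and
$\ve_t=e^{-\tau_t/a}$. Also $\Gamma_t\to\infty$, and
\begin{equation}\label{eq:ident}
M_t^p=\ve_t\Gamma_t^{p-1},\qquad\al_t\Gamma_t\le\frac{a\ve_t}{\log(3+\sigma_t)},\qquad
(\al_tM_t)^p\le C\al_t\ve_t^p .
\end{equation}
When $t$ is not useful, $\al_t=0$, and we may regard $\hat h_{t+1}$ as the exact gradient.
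Let $t$ be useful, and put $z_t=E_th_{t+1}$. By (S1) and (N1),
$\|z_t\|\le C(1+\|\theta_t\|)\le\ell_t/2$ after a deterministic time. Then
\begin{equation}\label{eq:clip}
\|\hat h_{t+1}-z_t\|\le\min\{\|\zeta_{t+1}\|,2\ell_t\},\qquad
\|\hat h_{t+1}-h_{t+1}\|\le\|\zeta_{t+1}\|\,\mathbf 1\{\|\zeta_{t+1}\|>\ell_t/2\}.
\end{equation}
By \eqref{eq:smooth}, $\sqrt{1+J(\theta)}\le C(1+\|\theta\|)$. So (N2), \eqref{eq:ident} and (PL) give
\[
\|E_t\hat h_{t+1}-z_t\|\le(2/\ell_t)^{p-1}M_t^p[1+J(\theta_t)]^{p/2}
\le C\ve_t\sqrt{1+J(\theta_t)}\le C\ve_t[1+\|\gJ(\theta_t)\|].
\]
Hence $\hat h_{t+1}$ satisfies (N1) with $C\ve_t$ in place of $\mu_t$. By \eqref{eq:clip},
its noise $\hat\zeta_{t+1}=\hat h_{t+1}-E_t\hat h_{t+1}$ satisfies (N2) with $2M_t$ in place of $M_t$.
We use the notation of Lemma \ref{lem:window} for this stochastic gradient, with
$K'=(1-8\eta)K>2/a$ and $K\Delta<1$. Then $\beta_i=O(\ve_{t_i})$.

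We first obtain a crude rate. The sequence $r_t=\ve_t$ is a $1$-rate with
$\kappa(r)\le1/a$. It satisfies \eqref{eq:c2}, by \eqref{eq:ident} and
$\sum\al_t\ve_t^{p/2}<\infty$. Theorem \ref{thm:rate} gives $J(\theta_t)=O(\ve_t)$.
By \eqref{eq:inside} and \eqref{eq:Z}, $D_i=O(\ve_{t_i}^{1/2})$, which is summable.
So $\theta_t$ converges almost surely to a minimizer, and in particular is bounded.

Now fix an integer $Q$, and consider the martingale differences
$X_t=\al_t\hat\zeta_{t+1}\mathbf 1\{\|\theta_t\|\le Q\}$. By \eqref{eq:clip} and \eqref{eq:ident},
$\|X_t\|\le C_Q\al_t\Gamma_t$ and
$E_t\|X_t\|^2\le C_Q\al_t^2\Gamma_t^{2-p}M_t^p=C_Q\al_t^2\ve_t\Gamma_t$.
Since $\sigma_{t_i}\ge i\Delta/a$, for large $i$ we have, after enlarging $C_Q$,
\[
\max_{t_i\le t<t_{i+1}}\|X_t\|\le\frac{C_Q\ve_{t_i}}{\log i},\qquad
\sum_{t_i\le t<t_{i+1}}E_t\|X_t\|^2\le\frac{C_Q\ve_{t_i}^2}{\log i}.
\]
We apply Freedman's inequality \cite{Freedman}: a real martingale starting at zero,
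with increments bounded by $b$ and total conditional variance at most $v$, reaches
absolute value $x$ with probability at most $2\exp(-x^2/[2(v+bx)])$.
Thus a given coordinate of the partial sums of $X_t$ over $[t_i,t_{i+1})$ reaches
absolute value $\Lambda\ve_{t_i}$ with probability at most
$2i^{-\Lambda^2/[2C_Q(1+\Lambda)]}$. This is summable for large $\Lambda$. Hence
$Z_i=O(\ve_{t_i})$ on the event $\{\sup_t\|\theta_t\|\le Q\}$, and so almost surely.
Now \eqref{eq:descent} gives
\[
y_{i+1}\le(1-K'\Delta)y_i+O(\ve_{t_i}^2).
\]
As $\ve_{t_i}^2/\ve_{t_{i+1}}^2\to e^{2\Delta/a}$ and $(1-K'\Delta)e^{2\Delta/a}<1$, we get
$y_i=O(\ve_{t_i}^2)$. Item 1 follows from \eqref{eq:inside}.

\emph{Item 2.} For a sequence of signs $\xi=(\xi_n)_{n\ge1}$, define $\theta^*$ and the responses by
\[
\frac K2\theta^*=\frac1{18}\sum_n\xi_ne^{-n},\qquad
h_{t+1}=\frac K2\theta_t-\frac1{18}\sum_n\xi_ne^{-n}Y_{t,n}.
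\]
The variables $Y_{t,n}$ are independent of each other and of the seed. If $n\le\sigma_t$,
then $Y_{t,n}=1$. If $n>\sigma_t$ and $t$ is not useful, then $Y_{t,n}=0$.
If $n>\sigma_t$ and $t$ is useful, then $Y_{t,n}=1/\pi_{t,n}$ with probability
\[
\pi_{t,n}=\tfrac19(\ve_t/M_t)^{p'}e^{\sigma_t-n},
\]
and $Y_{t,n}=0$ otherwise.

At a time that is not useful, there is no noise, and the bias is at most
$\frac1{18}\sum_{n>\sigma_t}e^{-n}\le\ve_t<\mu_t$. At a useful time there is no bias.
Since $\|Y_{t,n}-1\|_{L^p}\le2\pi_{t,n}^{-1/p'}$ and $p'\ge2$, the noise satisfies
\[
\|\zeta_{t+1}\|_{L^p}\le\frac{M_t}3\sum_{n>\sigma_t}e^{-(n-\sigma_t)/p}
\le\frac{M_t}{3(1-e^{-1/2})}\le M_t .
\]
For each fixed $\xi$ the noise is independent of the past, so (N1) and (N2) hold.

Let $T_n=\min\{t:\sigma_t\ge n\}$, and let $\mathcal A_n$ be the event that $Y_{t,n}=0$ for all
$t<T_n$. By \eqref{eq:sigma},
\[
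\sum_{t<T_n\text{ useful}}\pi_{t,n}
=\frac19\sum_{t<T_n}(\sigma_{t+1}-\sigma_t)\log(3+\sigma_t)e^{\sigma_t-n}
\le\frac{\log(3+n)}9\int_0^{n+1}e^{s-n}ds\le\frac e9\log(3+n).
\]
Since $1-x\ge e^{-2x}$ on $[0,1/2]$, we get $P(\mathcal A_n)\ge1/(3+n)$. These events are
independent, so the set $\mathcal N=\{n:\mathcal A_n\text{ occurs}\}$ is almost surely infinite.

Now draw the $\xi_n$ as independent fair signs. Condition on all the $Y_{t,n}$, on the
seed, and on the signs $\xi_l$ with $l\notin\mathcal N$. The remaining signs are still
independent and fair. For $n\in\mathcal N$, the responses $h_1,\dots,h_{T_n}$ involve no
$\xi_l$ with $l\in\mathcal N$ and $l\ge n$. Therefore
\[
w_n:=\frac K2\hat\theta_{T_n}-\frac1{18}\sum_{l<n}\xi_le^{-l}
\]
is a function of the signs $\xi_l$ with $l\in\mathcal N$ and $l<n$. Given those signs,
$\xi_nw_n\le0$ with probability at least $1/2$. So this happens for infinitely many
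$n\in\mathcal N$, almost surely. For each such $n$,
\[
|J'(\hat\theta_{T_n})|\ge\frac1{18}\Big(e^{-n}-\sum_{l>n}e^{-l}\Big)\ge\frac{e^{-n}}{45}
\ge\frac{\ve_{T_n}}{45}.
\]
As $J=(J')^2/K$, the asserted bound holds almost surely for random $\xi$. By Fubini's
theorem, it holds almost surely for some fixed $\xi$.

\emph{Item 3.} Use the same construction, and fix $n>\sup_t\sigma_t$. Then $T_n=\infty$, and
the estimate above still gives $P(\mathcal A_n)>0$. On $\mathcal A_n$, changing $\xi_n$ changes
$\theta^*$ but none of the outputs. So for random $\xi$, convergence fails with
probability at least $P(\mathcal A_n)/2$. The same is then true for some fixed $\xi$.
\end{proof}

Item 2 of the next corollary concerns gradients estimated from $\nu+1$ function values
with increment $c_t$. Following \cite[Section 6]{KV}, we model these by
$\mu_t=\Theta(c_t^\nu)$ and $M_t=\Theta(1/c_t)$. For $\nu>1$ such a bias bound presupposes
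additional smoothness of $J$.

\begin{corollary}\label{cor:opt}
Suppose that $J$ satisfies (PL).
\begin{enumerate}
\item If $\mu_t=\Theta(t^{-\gamma})$ and $M_t=\Theta(t^\delta)$, with $\gamma>0$ and $0\le\delta<1/p'$,
then the optimal rate is
\[
\ve_t^2=\Theta\Big(t^{-2\gamma}+t^{2\delta}\Big(\frac{\log\log t}t\Big)^{2/p'}\Big).
\]
\item Let $p=2$, $\mu_t=\Theta(c_t^\nu)$ and $M_t=\Theta(1/c_t)$. With $c_t=t^{-1/(2\nu+2)}$ and
suitable step sizes, SGD attains every exponent below $\nu/(\nu+1)$. With
$c_t=(\log\log t/t)^{1/(2\nu+2)}$ for large $t$, clipped SGD attains
$J(\theta_t)=O\big((\log\log t/t)^{\nu/(\nu+1)}\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases \eqref{eq:info} holds. Let $F(\sigma)=\int_0^\sigma e^{p's}\log(3+s)\,ds$.
A useful step increases $F(\sigma_t)$ by $\Theta(M_t^{-p'})$. For large $x$, the equation
$F(\sigma)=x$ gives $e^{-\sigma}=\Theta((\log\log x/x)^{1/p'})$.

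For Item 1, put $b_t=t^\delta(\log\log t/t)^{1/p'}$. Since $F(\sigma_t)=O(t^{1-p'\delta})$, we
have $\ve_t=\Omega(b_t)$. If $s$ is the last useful time before $t$, then
$\ve_t\ge\ve_s/e\ge\mu_s/e=\Omega(t^{-\gamma})$. In the other direction, if all times in
$[t/2,t)$ are useful, then $F(\sigma_t)=\Omega(t^{1-p'\delta})$ and $\ve_t=O(b_t)$.
If one of them, $s$, is not useful, then $\ve_t\le\ve_s<\mu_s=O(t^{-\gamma})$.

The first claim of Item 2 is Corollary \ref{cor:power} with $q=1$, $\delta=1/(2\nu+2)$ and
$\gamma=\nu\delta$. For the second claim, the two cases just considered give
$\ve_t^2=O(c_t^{2\nu}+\log\log t/(tc_t^2))=O(c_t^{2\nu})$.
\end{proof}

\textbf{Remark:} When the second term in Item 1 dominates, SGD without clipping cannot
guarantee the optimal rate with any step sizes satisfying \eqref{eq:steps}. Indeed,
Lemma \ref{lem:quad} would require $\sum(\al_tM_t/\ve_t)^p<\infty$, and H\"older's
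inequality would give $\tau_t=O((\log t\,\log\log t)^{1/p'})=o(\log t)$. With such steps,
even exact gradient descent on $J=\Phi$ with $m=2$, or on a quadratic of generic
curvature, converges more slowly than every power of $t$.

\section{Conclusions}\label{sec:conc}

We have replaced the sufficient conditions of \cite{KV} by necessary and sufficient
ones, both for convergence and for rates, while allowing infinite variance and a
wider class of objective functions. The bias affects SGD only through the squares
of its window sums. The geometry of $J$ determines over how many windows these
squares accumulate: one under (PL), about $r^{1-q}$ at accuracy $r$ under \Lq, and all
of them under (KL$'$). For PL functions, the recursion \eqref{eq:sigma} gives the best
rate that any algorithm can guarantee.

Three questions are not settled here. For $q>1$ our lower bounds apply to SGD only,
and the optimal rate over all algorithms with general $\mu_t,M_t$ remains to be found.
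The clipped method uses $p$, $\mu_t$, $M_t$ and a lower bound on $K$, and we do not know
the price of adapting to them. Finally, it would be of interest to know whether
\eqref{eq:c2} is also the exact criterion for momentum methods.

\end{document}
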